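# A Sample Complexity Result for Arbitrary Learners under Known Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner designed for clean examples must often work with noisy ones, and we would like to know how many more examples it then needs. We bound this number for arbitrary learners. We assume that examples are independent, identically distributed and drawn from a countable set, that the noise process is known, and that computation is unrestricted. Suppose a learner uses $t$ clean examples and receives a bounded score computed from $s$ further clean examples. Suppose also that the noise has a bounded linear inverse, as classification noise does. We show that $O(st\log(s+t))$ noisy examples then give the same expected score, up to any fixed tolerance, under every distribution. The product $st$ is necessary in the worst case when $s\le t$. For testing and identification $O(t^2)$ examples suffice. In identification in the limit a convergence time $T$ becomes $O(T^2\log\log T)$. Both of these orders are optimal. Finally we consider arbitrary noise channels. The worst-case cost of a channel for identification is, up to universal constants, its cost for telling two distributions apart. We also determine exactly which channels have polynomial cost for all scored tasks.

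## 1 Introduction

The form of the training data affects both what may be learnt and how quickly. The first effect is often surprisingly small. Montagna and Simi [14] showed that positive examples drawn from a suitable known distribution are, in the limit, as useful as examples of both signs. Laird [12] showed that probabilistic identification in the limit survives random classification noise. McCreath [13] placed these kinds of data in one model, and proved that a Bayesian learner identifies every finite class, and certain infinite classes, from any of them. He left open how many examples such learning takes.

We study the comparative form of this question. If something can be done with $t$ clean examples, how many noisy examples does it take? The task might be to identify a concept, to test a property of it, or to estimate some feature of the distribution.

The known general methods each require some structure. Angluin and Laird [1] treat the minimization of disagreements, and Kearns [10] treats learners that work through statistical queries. Natarajan et al. [16] and van Rooyen and Williamson [19] apply a linear inverse of the noise to a loss that depends on one example. Hopkins et al. [9] run a given learner on many versions of a sample and select among the outputs, again by a loss on single examples. Many testing and estimation problems come with no such loss. One may apply the inverse to all $t$ arguments of an arbitrary learner, but the range of the resulting statistic is exponential in $t$.

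We show that it is enough for the learner's answer to be checkable from examples. When the noise is known and has a linear inverse of norm $\lambda$:

- a learner that uses $t$ clean examples, and is scored in $[0,1]$ on $s$ more, is matched within any fixed tolerance using $O(\lambda^2st\log(\lambda(s+t)))$ noisy examples (Theorem 1);
- hence an estimator in any metric is matched, with three times the radius and a somewhat larger failure probability, using $O(\lambda^2t^2\log(2\lambda t))$ noisy examples (Corollary 1);
- testing and identification need only $O(\lambda^2t^2)$ noisy examples, and a convergence time $T$ becomes $O(\lambda^2T^2\log\log T)$ at fixed confidence (Theorem 2 and Corollary 2).

For a known noise channel, which need not have a bounded inverse:

- the worst identification task costs, up to universal constants, the same as the worst test between two distributions (Theorem 3);
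- all scored tasks have polynomial cost if and only if the channel shrinks total variation distances by at most a bounded factor (Theorem 4).

None of the bounds involves the size of the instance space or of the hypothesis space. They concern only the number of examples, and our learners need not be computable.

The proof of Theorem 1 belongs to the family of pinning arguments of Montanari [15] and Raghavendra and Tan [18]. These make a random vector nearly independent by revealing some of its coordinates. Eldan [7] and El Alaoui and Montanari [6] obtain covariance bounds from noisy observations instead. Blanc and Valiant [2] used pinning to prove a general equivalence between adaptive and oblivious adversaries. Our new step is Lemma 2, which bounds mutual information at nearly the pinning rate when only noisy coordinates are revealed.

The proofs of Theorems 2 and 3 adapt the tensorization of the "less noisy" order of Körner and Marton [11]. Polyanskiy and Wu [17] use that order to compare a channel with an erasure channel. Donoho and Liu [4] showed that two-point tests determine the rates for linear functionals on convex models. In Theorem 3 the hypotheses are arbitrary, and what the two-point tests determine is the cost of the noise.

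Section 2 describes the models of training data. Section 3 contains the upper bounds and the results on channels. Section 4 gives example tasks which show that the bounds are sharp, or nearly so, and that the assumptions are needed. Section 5 discusses open questions.

## 2 Models of Noisy Training Data

Let $\mathcal X$ be a countable set of clean examples with at least two elements, and fix $x_0\in\mathcal X$. Let $\mathcal Z$ be a countable set of noisy examples. A learner maps each finite sequence of examples to a random output with a discrete distribution. Logarithms are natural. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are universal in all numbered statements.

**Definition 1 (Noise model).** *A noise model is a nonempty set $\mathcal N$ of pairs $(P,G)$, where $P$ is a distribution on $\mathcal X$ and $G$ is a distribution on $\mathcal Z$. It is $\lambda$-invertible if there is a function $R:\mathcal Z\times\mathcal X\to\mathbb R$ such that $\sum_x|R(z,x)|\le\lambda$ for every $z$, and*
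$$\sum_z G(z)R(z,x)=P(x)\qquad\text{for all }(P,G)\in\mathcal N\text{ and }x\in\mathcal X .$$

Here $P$ governs the examples we would like to have and $G$ governs those we receive. The learner knows $\mathcal N$ but not the pair. Note that $\lambda\ge1$, and that the convex hull of a $\lambda$-invertible model is $\lambda$-invertible.

A *channel* $K$ replaces $x$ by $z$ with probability $K(x,z)$. It defines the convex model consisting of all pairs $(P,PK)$. For channels, Definition 1 is a quantitative form of the reconstructibility used in [19].

We now list some common models. Let $D$ be a distribution on an instance space $V$, and let $c\subseteq V$ be a concept with $0<\theta=D(c)<1$. Let $D_c$ and $D_{\bar c}$ be $D$ conditioned on $c$ and on its complement. In the model of [13], positive and negative examples have the distributions
$$G^+=\mu_pD+(1-\mu_p)D_c,\qquad G^-=\mu_nD+(1-\mu_n)D_{\bar c},$$
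where $\mu_p,\mu_n<1$. A clean labelled example is $\langle v,\mathrm{Pos}\rangle$ with probability $\theta D_c(v)$ and $\langle v,\mathrm{Neg}\rangle$ with probability $(1-\theta)D_{\bar c}(v)$.

**Classification noise:** This channel on $V\times\{\mathrm{Pos},\mathrm{Neg}\}$ flips the label with a known probability $\xi<1/2$. Let $R$ give weight $(1-\xi)/(1-2\xi)$ to the observed example and weight $-\xi/(1-2\xi)$ to its flipped version. This shows that we may take $\lambda=1/(1-2\xi)$.

**Noisy positive examples:** Suppose $\mu_p$ is known, and $D$ is known or may be sampled. Regard a draw from $G^+$ together with a draw from $D$ as one noisy example. Since $D_c=(G^+-\mu_pD)/(1-\mu_p)$, clean positive examples are recovered with $\lambda=2/(1-\mu_p)$. If $\theta$ is also known, the identity $(1-\theta)D_{\bar c}=D-\theta D_c$ recovers clean labelled examples of both signs with $\lambda=5/(1-\mu_p)$.

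**Noisy examples of both signs:** Suppose $\mu_p,\mu_n$ and $\theta$ are known but $D$ is not. Regard one draw from each of $G^+$ and $G^-$ as one noisy example. The pair $(G^+,G^-)$ is obtained from $(D_c,D_{\bar c})$ by a stochastic $2\times2$ matrix with determinant $1-\mu_p(1-\theta)-\mu_n\theta$. Inverting it recovers clean labelled examples with $\lambda=2/(1-\max(\mu_p,\mu_n))$.

We write $\mathrm{tv}$ for total variation distance. The *affinity* of two distributions is $\rho(P,Q)=\sum\sqrt{PQ}$. We put
$$\mathrm{hel}(P,Q)=1-\rho(P,Q)=\tfrac12\sum(\sqrt P-\sqrt Q)^2,\qquad \Delta(P,Q)=\sum\frac{(P-Q)^2}{P+Q}.$$
The following facts are standard:
$$\mathrm{hel}\le\mathrm{tv}\le\sqrt{2\,\mathrm{hel}},\qquad 2\,\mathrm{hel}\le\Delta\le4\,\mathrm{hel},\qquad \mathrm{hel}(P^m,Q^m)\le m\,\mathrm{hel}(P,Q).$$
Also, $\mathrm{hel}$ is jointly convex and does not increase under a channel. Relative entropy satisfies Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{tv}^2$, and $\mathrm{KL}\le\chi^2$.

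The following standard form of the minimax theorem allows us to argue as Bayesians.

**Lemma 1.** *Let $\Omega$ be countable, and let $O_\omega$ be a compact metric space of outputs for each $\omega\in\Omega$. For each $\nu$ in an arbitrary index set, let $Q_\nu$ be a distribution on $\Omega$ and let $u_\nu(\omega,\cdot):O_\omega\to[-1,1]$ be continuous scores. Suppose that for every finitely supported prior on $\nu$, some randomized rule has average score at least $r$. Then one rule has expected score at least $r$ for every $\nu$.*

*Proof.* A rule assigns a probability measure on $O_\omega$ to each $\omega$. The rules form a compact convex set in the product of the weak topologies. Each expected score is affine, and is continuous by dominated convergence.

For finitely many indices the score vectors therefore form a compact convex set. If it missed the orthant in which every coordinate is at least $r$, a separating hyperplane would give a prior contradicting the assumption. So the closed sets of rules scoring at least $r$ at $\nu$ have the finite intersection property, and hence have a common member. □

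When the score is the indicator of a correct answer from a countable set, we apply the lemma to the one-point compactification of that set. The added point scores zero and may be replaced by any answer.

## 3 Noise Tolerance for Arbitrary Learners

### 3.1 Tasks that are scored on examples

Suppose a learner $M$ is given $t$ examples and its output is scored on $s$ fresh clean examples. The score, averaged over the randomness of $M$, is a function $U$ of the two samples. We construct a *filter* which turns the noisy sample into $t$ examples for $M$. These examples need not be clean, but they serve as well for the score $U$.

**Theorem 1.** *Let $\mathcal N$ be $\lambda$-invertible, let $0<\eta\le1/2$, and let $s,t\ge\ln(1/\eta)$ be integers. For every $U:\mathcal X^t\times\mathcal X^s\to[0,1]$ there is a randomized map $F:\mathcal Z^m\to\mathcal X^t$, with*
$$m=O\!\left(\frac{\lambda^2st}{\eta^2}\,\ln\frac{\lambda(s+t)}{\eta}\right),$$
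*such that for every $(P,G)\in\mathcal N$,*
$$\mathrm E\,U(F(Z),X')\ \ge\ \mathrm E\,U(X,X')-\eta. \tag{1}$$
*Here $Z\sim G^m$, $X\sim P^t$ and $X'\sim P^s$ are independent.*

Smaller values of $s$ and $t$ may be raised to $\lceil\ln(1/\eta)\rceil$, since $U$ may ignore some of its arguments.

We first reduce the noise to one hidden bit per example. Convert a noisy example $z$ into a pair $(w,y)\in\mathcal X\times\{0,1\}$ as follows. Choose $w=x$ with probability $|R(z,x)|/\lambda$, and let $y=1$ exactly when $R(z,x)>0$. With the remaining probability let $w=x_0$ and let $y$ be a fair bit. Then for every $x$,
$$\Pr(w=x,\,y=1)-\Pr(w=x,\,y=0)=P(x)/\lambda .$$

Hence the same distribution arises in the following way. Draw $(w,g)\in\mathcal X\times\{0,1\}$ with
$$\Pr(w=x,\,g=1)=P(x)/\lambda,\qquad \Pr(w=x,\,g=0)=2\Pr(w=x,\,y=0).$$
Let $y=1$ if $g=1$, and let $y$ be a fresh fair bit if $g=0$. We call $w$ *genuine* when $g=1$. This has probability $1/\lambda$, and a genuine $w$ has distribution $P$.

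For the analysis let $f$ be $g$ flipped independently with a small probability $\epsilon\in(0,1/2)$. We call $f$ the *mark*.

Now fix a finitely supported prior on $\mathcal N$ and draw a pair from it. Given the pair, let the tuples $(w_i,g_i,y_i,f_i)$ be independent and distributed as above. The index $i$ ranges over three disjoint ordered sets: a test block $A$ of size $a$, a training block $B$ of size $b$, and the positive integers. Let $\mathcal D_j=(w_i,y_i)_{1\le i\le j}$.

The next lemma shows that, for some $j$, the test block has almost nothing left to say about the marks of the training block.

**Lemma 2.** *For every $n\ge1$, the conditional mutual informations satisfy*
$$\sum_{j=0}^{n-1}I(f_B\,;\,w_A,f_A\mid w_B,\mathcal D_j)\ \le\ 5ab\ln(1/\epsilon).$$

*Proof.* By the chain rule the $j$th term equals
$$I(f_B;w_A\mid w_B,\mathcal D_j)+I(f_B;f_A\mid w_A,w_B,\mathcal D_j). \tag{2}$$

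Let $H_j\in[0,b\ln2]$ be the entropy of $f_B$ given $(w_B,\mathcal D_j)$. The first part of (2) is at most $I(f_B;w_A,y_A\mid w_B,\mathcal D_j)$. By exchangeability this equals $H_j-H_{j+a}$. Its sum over $j$ is at most $ab\ln2\le ab\ln(1/\epsilon)$.

By the chain rule, the second part of (2) is a sum of $ab$ terms $I(f_i;f_k\mid\mathcal G_j)$, one for each $i\in A$ and $k\in B$. Here $\mathcal G_j$ consists of $w_A$, $w_B$, $\mathcal D_j$, the marks before $i$ in $A$, and the marks before $k$ in $B$. It remains to show, for fixed $i$ and $k$, that
$$\sum_{j<n}I(f_i;f_k\mid\mathcal G_j)\le4\ln(1/\epsilon). \tag{3}$$

We use the convex potential $\Phi(q)=-\ln q-\ln(1-q)$. For $l\in\{i,k\}$ put
$$\phi_l(j)=\mathrm E\,\Phi\big(\Pr(f_l=1\mid\mathcal G_j)\big).$$
The conditional probability lies in $[\epsilon,1-\epsilon]$, because the flip at $l$ is independent of $(g_l,\mathcal G_j)$. So $\phi_l(n)-\phi_l(0)\le\Phi(\epsilon)-\Phi(1/2)\le\ln(1/\epsilon)$.

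Condition on a value of $\mathcal G_j$. Let $q_l=\Pr(f_l=1)$, let $\sigma_l=q_l(1-q_l)$, and let $\kappa=\mathrm{Cov}(f_i,f_k)$. The mutual information of the two marks is at most the corresponding $\chi^2$ divergence, which is
$$\frac{\kappa^2}{\sigma_i\sigma_k}\ \le\ \frac{\kappa^2}{2\sigma_i^2}+\frac{\kappa^2}{2\sigma_k^2}. \tag{4}$$

Both $y_k$ and $f_k$ are produced from $g_k$ by fresh randomness. Therefore
$$\kappa':=\mathrm{Cov}(f_i,y_k)=\tfrac12\,\mathrm{Cov}(f_i,g_k)=\frac{\kappa}{2(1-2\epsilon)}.$$
Let $L$ be the law of $y_k$, and let $L_1$ and $L_0$ be its laws given $f_i=1$ and $f_i=0$. Then $\mathrm{tv}(L,L_1)=|\kappa'|/q_i$ and $\mathrm{tv}(L,L_0)=|\kappa'|/(1-q_i)$. By Bayes' rule and Pinsker's inequality,
$$
\begin{aligned}
\mathrm E\,\Phi\big(\Pr(f_i=1\mid y_k)\big)-\Phi(q_i)&=\mathrm{KL}(L\|L_1)+\mathrm{KL}(L\|L_0)\\
&\ge\frac{2\kappa'^2}{q_i^2}+\frac{2\kappa'^2}{(1-q_i)^2}\ \ge\ \frac{\kappa'^2}{\sigma_i^2}\ \ge\ \frac{\kappa^2}{4\sigma_i^2}.
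\end{aligned}
$$

Now average over $\mathcal G_j$. Exchanging the indices $k$ and $j+1$ preserves the joint law and leaves $f_i$ alone. It turns $(\mathcal G_j,y_k)$ into a function of $\mathcal G_{j+1}$. So by Jensen's inequality,
$$\mathrm E\,\Phi\big(\Pr(f_i=1\mid\mathcal G_j,y_k)\big)\le\phi_i(j+1).$$
Thus $\mathrm E[\kappa^2/\sigma_i^2]\le4(\phi_i(j+1)-\phi_i(j))$. The same holds with the roles of $i$ and $k$ exchanged. By (4),
$$I(f_i;f_k\mid\mathcal G_j)\le2\big(\phi_i(j+1)-\phi_i(j)\big)+2\big(\phi_k(j+1)-\phi_k(j)\big).$$
Summing over $j$ gives (3). □

Let $\mathrm{sel}_t(w,f)$ be the sequence of the first $t$ entries of $w$ whose mark is $1$, padded with $x_0$ if there are too few. For a given prior the filter is as follows.

> **Input:** The inverse $R$, a prior on $\mathcal N$, the parameters $b,\epsilon,j$, and $b+j$ noisy examples.
> **Output:** A sequence of $t$ examples.
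> Convert each noisy example into a pair $(w,y)$.
> Keep only $w_B$ from the first $b$ pairs, and let $\mathcal D_j$ be the other pairs.
> Draw $\tilde f_B$ from the conditional law of $f_B$ given $(w_B,\mathcal D_j)$.
> Output $\mathrm{sel}_t(w_B,\tilde f_B)$.
>
> **Algorithm 1:** Filtering by posterior marks

*Proof of Theorem 1.* Put
$$a=\lceil32\lambda s\rceil,\quad b=\lceil32\lambda t\rceil,\quad\epsilon=\frac{\eta}{8(2a+b)},\quad n=\left\lceil\frac{10ab\ln(1/\epsilon)}{\eta^2}\right\rceil,\quad m=b+n.$$
We apply Lemma 1 to the converted sample. The outputs are the finitely many $t$-tuples formed from the $w_i$ and $x_0$. The score of an output $x$ is $\mathrm E\,U(x,X')-\mathrm E\,U(X,X')$. So it suffices to prove (1) on average over a fixed, finitely supported prior.

By Lemma 2 there is a $j<n$ with $I(f_B;w_A,f_A\mid w_B,\mathcal D_j)\le\eta^2/2$. Run Algorithm 1 with this $j$. By Pinsker's inequality, replacing $f_B$ by $\tilde f_B$ changes the law of $(w_A,f_A,w_B,f_B)$ by at most $\eta/2$ in total variation. Write $X_A=\mathrm{sel}_s(w_A,f_A)$ and $X_B=\mathrm{sel}_t(w_B,f_B)$. Then
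$$\mathrm E\,U(F(Z),X_A)\ge\mathrm E\,U(X_B,X_A)-\eta/2. \tag{5}$$

Given the pair $(P,G)$, the sequence $X_A$ is independent of $X_B$ and of the filter's output. By the Chernoff bound, $A$ has fewer than $s$ genuine entries with probability at most $e^{-4s}\le\eta^4\le\eta/8$. Some mark in $A$ is flipped with probability at most $a\epsilon$. So the law of $X_A$ is within $\eta/8+a\epsilon$ of $P^s$. Likewise the law of $X_B$ is within $\eta/8+b\epsilon$ of $P^t$.

Replace $X_A$ by $X'$ on both sides of (5), and $X_B$ by $X$. This costs at most $3\eta/8+(2a+b)\epsilon=\eta/2$, which proves (1). □

A task may come without any way of scoring an answer on examples. For an estimator, however, a second run provides one.

**Corollary 1.** *Let $\mathcal N$, $\eta$ and $t$ be as in Theorem 1. Let $M$ map $t$ clean examples into a pseudometric space $(H,d)$, and let $r\ge0$. There is a learner $M'$ using $O(\lambda^2t^2\eta^{-2}\ln(\lambda t/\eta))$ noisy examples such that, for all $(P,G)\in\mathcal N$, $h\in H$ and $\delta>0$,*
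$$\Pr\big(d(M(X),h)\le r\big)\ge1-\delta\quad\Longrightarrow\quad\Pr\big(d(M'(Z),h)\le3r\big)\ge1-3\delta-\eta .$$

*Proof.* Take $s=t$. Let $U(x,x')$ be the probability that independent runs $M(x)$ and $M(x')$ are within $2r$ of each other. Let $M'=M\circ F$.

The assumption gives $\mathrm E\,U(X,X')\ge1-2\delta$. So $M'(Z)$ is within $2r$ of $M(X')$ with probability at least $1-2\delta-\eta$. Also $M(X')$ is within $r$ of $h$ with probability at least $1-\delta$. The triangle inequality completes the proof. □

### 3.2 Identification tasks

When the answer must be exactly right, a different argument removes the logarithm.

**Definition 2 (Identification task).** *An identification task is a map $\varphi$ from an arbitrary set $\mathcal P$ of distributions on $\mathcal X$ to a countable set of answers. It is $t$-solvable if some learner, given $t$ examples from any $P\in\mathcal P$, outputs $\varphi(P)$ with probability at least $3/4$.*

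This includes identifying a concept from a countable class, and testing between any two composite hypotheses. A learner that uses noisy examples must output $\varphi(P)$ from examples of $G$, for every $(P,G)\in\mathcal N$ with $P\in\mathcal P$.

**Lemma 3.** *Let $\mathcal N$ be convex and let $0<h\le1/(48t)$. Suppose that all $(P,G),(P',G')\in\mathcal N$ satisfy*
$$\mathrm{hel}(G,G')\ \ge\ h\,\big(24t\,\mathrm{hel}(P,P')-1\big). \tag{6}$$
*Then for every $m$, every $t$-solvable task can be solved from $m$ noisy examples with error probability at most $2e^{-mh}$.*

*Proof.* First take two finitely supported priors $\Pi_0,\Pi_1$ on pairs with $P\in\mathcal P$, whose sets of correct answers are disjoint. Put $p=24th\le1/2$.

Consider a sample of $m$ slots, independent given the pair. The first $j$ slots hold noisy examples. Each other slot holds a clean example with probability $p$ and is otherwise blank. Let $\rho_j$ be the affinity between the laws of this sample under $\Pi_0$ and $\Pi_1$.

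We compare $\rho_j$ with $\rho_{j-1}$. Let $L_0,L_1$ be the laws of the contents $\omega$ of all slots except the $j$th. When $L_0(\omega)L_1(\omega)>0$, let $(P_i^\omega,G_i^\omega)$ be the posterior mean of the pair under $\Pi_i$. It belongs to $\mathcal N$ by convexity. We have
$$\rho_{j-1}=\sum_\omega\sqrt{L_0(\omega)L_1(\omega)}\,\big(1-p\,\mathrm{hel}(P_0^\omega,P_1^\omega)\big),$$
$$\rho_j=\sum_\omega\sqrt{L_0(\omega)L_1(\omega)}\,\big(1-\mathrm{hel}(G_0^\omega,G_1^\omega)\big).$$
By (6) the second bracket exceeds the first by at most $h$, and the first is at least $1/2$. Hence $\rho_j\le(1+2h)\rho_{j-1}$, and so $\rho_m\le e^{2mh}\rho_0$.

To bound $\rho_0$, condition on the pattern of blanks, and let $N$ be the number of clean examples. Run the given learner on $\lfloor N/t\rfloor$ disjoint groups of them. Form a product $W$, with a factor $3^{-1/2}$ for each run that returns an answer of $\Pi_0$ and a factor $3^{1/2}$ for each other run.

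The mean of $W$ under $\Pi_0$, and the mean of $1/W$ under $\Pi_1$, are each at most $(\sqrt3/2)^{\lfloor N/t\rfloor}$. By the Cauchy–Schwarz inequality so is the conditional affinity. Now $N$ is binomial, $\ln(2/\sqrt3)>1/7$, and $1-e^{-1/(7t)}\ge1/(8t)$. Therefore
$$\rho_0\le2\,\mathrm E\,e^{-N/(7t)}\le2e^{-mp/(8t)}=2e^{-3mh}.$$
It follows that $\rho_m\le2e^{-mh}$.

Next take any finitely supported prior, and let the learner draw its answer from the posterior. Colour the answers red or blue by independent fair coins. The error probability is twice the probability that the output and the correct answer differ in colour.

For a fixed colouring, let $q_0$ and $q$ be the prior and posterior probabilities of red. The colours differ with probability
$$\mathrm E\,2q(1-q)\le\mathrm E\sqrt{q(1-q)}=\sqrt{q_0(1-q_0)}\;\rho_m\le e^{-mh}.$$
Here $\rho_m$ refers to the prior conditioned on each colour, and the probability is zero if $q_0\in\{0,1\}$. So the average error is at most $2e^{-mh}$, and Lemma 1 applies. □

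**Theorem 2.** *In a $\lambda$-invertible model, every $t$-solvable task can be solved with error probability at most $\delta\in(0,1)$ from $\lceil288\lambda^2t^2\ln(2/\delta)\rceil$ noisy examples.*

*Proof.* We may assume that the model is convex. Definition 1 gives $\mathrm{tv}(P,P')\le\lambda\,\mathrm{tv}(G,G')$. Write $u=\mathrm{hel}(P,P')$. Since $(12tu-1)^2\ge0$,
$$\mathrm{hel}(G,G')\ge\frac{\mathrm{tv}(G,G')^2}{2}\ge\frac{u^2}{2\lambda^2}\ge\frac{24tu-1}{288\lambda^2t^2}.$$
Apply Lemma 3 with $h=1/(288\lambda^2t^2)$. □

This gives a quantitative result for probabilistic identification in the limit. Every learner that converges to $\varphi(P)$ with probability 1 on clean texts satisfies the following assumption for some $T$.

**Corollary 2.** *Let the model be $\lambda$-invertible and let $0<\delta\le1/2$. Suppose a learner outputs $\varphi(P)$ with probability at least $3/4$ from $n$ clean examples, for every $P\in\mathcal P$ and every $n\ge T(P)\ge1$. Then a single learner on noisy texts converges to $\varphi(P)$ with probability 1, for every $P\in\mathcal P$. With probability at least $1-\delta$ it makes no error after*
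$$O\Big(\lambda^2\,T(P)^2\,\big(\ln\ln(T(P)+2)+\ln(1/\delta)\big)\Big)$$
*examples.*

*Proof.* For $k\ge0$, the task restricted to $\{P:T(P)\le2^k\}$ is $2^k$-solvable. Theorem 2 gives a learner $M_k$ for it with error $\delta_k=\delta/((k+1)(k+2))$. This learner uses $m_k=\lceil288\lambda^24^k\ln(2/\delta_k)\rceil$ examples.

At time $m_k$ run $M_k$, and keep its answer until time $m_{k+1}$. Every stage with $2^k\ge T(P)$ fails with probability at most $\delta_k$, and $\sum_k\delta_k=\delta$. The union bound and the Borel–Cantelli lemma give the two claims. □

### 3.3 Arbitrary channels

We now drop the assumption of a bounded inverse.

**Definition 3 (Cost of a channel).** *Let $\mathrm{cost}_K(t)$ be the least $m$ such that every $t$-solvable task can be solved, with probability at least $3/4$, from $m$ examples passed through $K$. It is infinite if there is no such $m$. For real $t\ge1$ let*
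$$\mathrm{pair}_K(t)=\sup\left\{\frac1{\mathrm{hel}(PK,P'K)}\ :\ \mathrm{hel}(P,P')\ge\frac1t\right\}.$$

The second quantity concerns only two distributions and one example. Considering a pair with $\mathrm{hel}(P,P')=1/t$ shows that $\mathrm{pair}_K(t)\ge t$.

**Theorem 3.** *For every channel $K$ and every integer $t\ge16$,*
$$\mathrm{cost}_K(t)=\Theta(\mathrm{pair}_K(t)).$$
*Moreover, for real $t\ge8$ and $k\ge1$,*
$$\mathrm{pair}_K(kt)\le32k^2\,\mathrm{pair}_K(t). \tag{7}$$
*So the cost of a channel is either infinite for all $t\ge16$, or grows at least linearly and at most quadratically.*

*Proof.* We begin with (7). Let $\mathrm{hel}(P,P')\ge1/(kt)$. Put $\tau=\mathrm{tv}(P,P')$, $L=4k$ and $N=1+(L-1)\tau$. Define the distributions
$$Q=\frac{\min(P,P')+L(P-P')^+}{N},\qquad Q'=\frac{\min(P,P')+L(P'-P)^+}{N}.$$
Then $Q-Q'=L(P-P')/N$, and $(P+P')/N\le Q+Q'\le L(P+P')/N$. Both relations are preserved by $K$. Hence
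$$\Delta(Q,Q')\ge\frac LN\,\Delta(P,P'),\qquad\Delta(QK,Q'K)\le L^2\Delta(PK,P'K).$$

If $L\tau\le1$ then $N\le2$, so $\mathrm{hel}(Q,Q')\ge L\,\mathrm{hel}(P,P')/4\ge1/t$. Otherwise $\mathrm{tv}(Q,Q')=L\tau/N\ge1/2$, so $\mathrm{hel}(Q,Q')\ge1/8\ge1/t$. In both cases
$$1/\mathrm{pair}_K(t)\le\mathrm{hel}(QK,Q'K)\le2L^2\,\mathrm{hel}(PK,P'K),$$
which proves (7).

For the lower bound on the cost, let $\mathrm{hel}(P,P')\ge2/t$. The likelihood ratio test on $t$ clean examples errs with probability at most $\rho(P,P')^t\le e^{-2}<1/4$. Solving this task from $m$ noisy examples requires the two samples to be at total variation distance at least $1/2$. So it requires $m\,\mathrm{hel}(PK,P'K)\ge1/8$. By (7),
$$\mathrm{cost}_K(t)\ge\mathrm{pair}_K(t/2)/8\ge\mathrm{pair}_K(t)/1024.$$

For the upper bound, assume $\mathrm{pair}_K(t)$ is finite. Put $h=1/\mathrm{pair}_K(48t)$, so that $0<h\le1/(48t)$. We verify (6). Let $u=\mathrm{hel}(P,P')$. There is nothing to prove unless $\beta=1/(24tu)<1$.

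Choose a point $x$ whose term in $\frac12\sum(\sqrt P-\sqrt{P'})^2$ is at most $u/2$, and let $\delta_x$ be the point mass there. The distributions $\beta P+(1-\beta)\delta_x$ and $\beta P'+(1-\beta)\delta_x$ have $\mathrm{hel}$ at least $\beta u/2=1/(48t)$. So their images under $K$ have $\mathrm{hel}$ at least $h$. By convexity this last value is at most $\beta\,\mathrm{hel}(PK,P'K)$.

Thus $\mathrm{hel}(PK,P'K)\ge24tuh$, and (6) holds. Lemma 3 and (7) give
$$\mathrm{cost}_K(t)\le\lceil\mathrm{pair}_K(48t)\ln8\rceil=O(\mathrm{pair}_K(t)).\qquad\square$$

The last result of this section determines which channels can be tolerated in all scored tasks. Let
$$\gamma(K)=\inf_{P\ne P'}\frac{\mathrm{tv}(PK,P'K)}{\mathrm{tv}(P,P')}.$$

**Theorem 4.** *If $\gamma(K)>0$, then for all $s,t,\eta$ and $U$ as in Theorem 1 there is a filter satisfying (1) for every $P$, with $m$ bounded by a universal polynomial in $s$, $t$, $1/\eta$ and $1/\gamma(K)$.*

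*If $\gamma(K)=0$, then for every $m$ there is a task which one clean example solves without error, and one more checks without error, but which cannot be solved with probability $3/4$ from $m$ noisy examples.*

*Proof.* Replacing $P$ and $P'$ by the normalized positive and negative parts of $P-P'$ does not change the ratio defining $\gamma(K)$. So if $\gamma(K)=0$, there are $P,P'$ with disjoint supports and $\mathrm{tv}(PK,P'K)<1/(2m)$. Telling them apart is the required task.

Now let $\gamma=\gamma(K)>0$ and $\beta=\gamma^2/9$. We first find a randomized decoder which recovers each clean example from its noisy version with probability at least $\beta$. This is a form of a lemma of Dor [5].

Let $\sigma$ be a signed measure with total mass $c$. Then $|c|\le\|\sigma K\|_1$. Applying the definition of $\gamma$ to $\sigma-c\delta_{x_0}$ gives $\gamma\|\sigma\|_1\le3\|\sigma K\|_1$. Take $\sigma(x)=\pm p(x)$ with independent fair signs, where $p$ is a finitely supported prior on $\mathcal X$. Two uses of the Cauchy–Schwarz inequality give
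$$\frac\gamma3\le\mathrm E\|\sigma K\|_1\le\sum_z\Big(\sum_xp(x)^2K(x,z)^2\Big)^{1/2}\le\Big(\sum_z\max_xp(x)K(x,z)\Big)^{1/2}.$$
The last sum is the success probability of the best decoder for $p$. Lemma 1 therefore supplies the decoder.

Let $w$ be the decoded example. When $w$ equals the clean example $x$, set $g=1$ with probability $\beta$ divided by the decoder's success probability at $x$. Otherwise set $g=0$. Then $\Pr(w=x,\,g=1)=\beta P(x)$.

As in Theorem 1 it suffices to treat a finitely supported prior on $P$. Take a block $B$ of $b=\lceil32t/\beta\rceil$ decoded examples, and let $\mathcal D_j=(z_1,\dots,z_j)$ be further noisy examples. By the chain rule, $I(g_B;X'\mid w_B,\mathcal D_j)$ is a sum of $bs$ terms $I(g_k;X'_i\mid\mathcal G_j)$. Here $\mathcal G_j$ consists of $w_B$, $\mathcal D_j$, and the entries of $g_B$ and $X'$ before $k$ and $i$ respectively.

Fix $k$ and $i$, and put
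$$q_j=\Pr(g_k=1\mid\mathcal G_j),\qquad\tau_j=\mathrm E\,\big|\Pr(g_k=1\mid\mathcal G_j,X_i')-q_j\big|.$$
Given $\mathcal G_j$, let $P_0$ and $P_1$ be the laws of $X'_i$ when $g_k=0$ and $g_k=1$. The corresponding laws of $z_{j+1}$ are $P_0K$ and $P_1K$. Hence
$$\gamma\tau_j=\gamma\,\mathrm E\big[2q_j(1-q_j)\,\mathrm{tv}(P_0,P_1)\big]\le\mathrm E\big[2q_j(1-q_j)\,\mathrm{tv}(P_0K,P_1K)\big]=\mathrm E|q_{j+1}-q_j|.$$

Since $(q_j)$ is a martingale in $[0,1]$, we have $\sum_j\mathrm E(q_{j+1}-q_j)^2\le1$. So the average of $\tau_j$ over $j<n$ is at most $(\gamma^2n)^{-1/2}$. The binary entropies of $q$ and $q'$ differ by at most $2\sqrt{|q-q'|}$, so $I(g_k;X_i'\mid\mathcal G_j)\le2\sqrt{\tau_j}$.

Take $n=\lceil(4bs/\eta^2)^4/\gamma^2\rceil$. Summing over $k$ and $i$, and averaging over $j$, we find a $j<n$ with
$$I(g_B;X'\mid w_B,\mathcal D_j)\le2bs(\gamma^2n)^{-1/4}\le\eta^2/2.$$
Draw $\tilde g_B$ from the law of $g_B$ given $(w_B,\mathcal D_j)$, and output $\mathrm{sel}_t(w_B,\tilde g_B)$. By Pinsker's inequality this loses at most $\eta/2$ against $\mathrm{sel}_t(w_B,g_B)$. Given $P$, the latter is independent of $X'$ and its law is within $\eta/8$ of $P^t$. This proves (1) with $m=b+n$. □

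## 4 Example Tasks

The three propositions of this section use classification noise with rate $\xi$, and we write $\gamma=1-2\xi=1/\lambda$. A label which is Pos with probability $q$ is observed to be Pos with probability $\xi+\gamma q$. For $\xi>0$ the bound $\mathrm{hel}\le\chi^2/2$ gives
$$\mathrm{hel}\big(\mathrm{Bernoulli}(\xi),\mathrm{Bernoulli}(\xi+\gamma q)\big)\le\gamma^2q^2/\xi. \tag{8}$$

The first proposition shows that the product $\lambda^2st$ in Theorem 1 is necessary.

**Proposition 1.** *Let $0<\xi<1/2$ and $3\le s\le t$. There are a score on $s$ examples and a learner using $t$ clean examples with the following property. Any learner that comes within $1/10$ of its expected score, under every distribution, needs at least $\xi st/(500\gamma^2)$ noisy examples.*

*Proof.* Let $d=\lfloor t/s\rfloor$, and let instances be uniform on $\{1,\dots,d\}\times\{1,2\}$. For $v\in\{1,2\}^d$, label each instance $(i,v_i)$ Pos with probability $2/s$, and label all other instances Neg.

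A hypothesis is a guess $\hat v$. It scores $1/2$ if none of the $s$ test examples is positive. Otherwise, if $(i,l)$ is the first positive one, it scores $1$ when $\hat v_i=l$ and $0$ when not. Let $\alpha$ be the expected fraction of correct coordinates. The expected score is $1/2+\kappa(\alpha-1/2)$, where $\kappa=1-(1-1/s)^s\in[0.63,1]$.

A clean sample of size $t$ reveals each coordinate with probability at least $1-e^{-t/(sd)}\ge0.63$. Guessing the other coordinates at random gives a score of at least $0.698$.

By (8), changing one coordinate of $v$ changes the noisy distribution by at most $4\gamma^2/(\xi s^2d)\le8\gamma^2/(\xi st)$ in $\mathrm{hel}$. It therefore changes the law of $m$ noisy examples by at most $4\gamma\sqrt{m/(\xi st)}$ in total variation. For uniform $v$, the score of any learner is thus at most $1/2+2\gamma\sqrt{m/(\xi st)}$. This reaches $0.598$ only if $m\ge\xi st/(500\gamma^2)$. □

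The random labels in this example are inessential. Split each instance into $N$ copies and draw a concept by labelling each copy once. As $N\to\infty$ no copy is seen twice, so the same bound holds for targets that are concepts.

Theorem 3 also gives the exact order of the cost of classification noise. For identification, noise is free up to a constant factor while $\xi$ is of order $1/t$ or less.

**Proposition 2.** *For classification noise with $0\le\xi<1/2$, and $t\ge16$,*
$$\mathrm{cost}_K(t)=\Theta\!\left(\frac{t(1+\xi t)}{(1-2\xi)^2}\right).$$

*Proof.* We estimate $\mathrm{pair}_K(t)$. On a single instance, the label probabilities $0$ and $2/t$ have $\mathrm{hel}\ge1/t$. So (8) gives $\mathrm{pair}_K(t)\ge\max\{t,\ \xi t^2/(4\gamma^2)\}$. This has the stated order, because $\gamma^2\ge1/4$ when $\xi\le1/4$, and $\xi t\ge1$ otherwise.

Conversely, let $\mathrm{hel}(P,P')\ge1/t$. Put $\sigma=P-P'$ and $S=P+P'$. For an instance $v$, let $S_v$ be its total mass under $S$, and let $\Delta_v$ be its contribution to $\Delta(PK,P'K)$. For a label $l$ with opposite $\bar l$,
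$$\gamma\,\sigma(v,l)=(1-\xi)(\sigma K)(v,l)-\xi(\sigma K)(v,\bar l).$$
The Cauchy–Schwarz inequality gives
$$\gamma^2\sigma(v,l)^2\le\big((1-\xi)^2(SK)(v,l)+\xi^2(SK)(v,\bar l)\big)\Delta_v\le\big(S(v,l)+2\xi S_v\big)\Delta_v .$$

So a term of $\Delta(P,P')$ with $S(v,l)\ge S_v/(2t)$ is at most $(1+4\xi t)\Delta_v/\gamma^2$. Each instance has at most one other term, which is at most $S(v,l)<S_v/(2t)$. Hence
$$\frac2t\le\Delta(P,P')\le\frac1t+\frac{2(1+4\xi t)}{\gamma^2}\,\Delta(PK,P'K).$$
It follows that $\mathrm{pair}_K(t)\le8t(1+4\xi t)/\gamma^2$. □

The iterated logarithm in Corollary 2 is also necessary. The phenomenon is that found by Farrell [8] for sequential tests, and we include the short argument.

**Proposition 3.** *Fix $0<\xi<1/2$. There is a task satisfying the assumption of Corollary 2, with $T$ unbounded, which has the following property. If a learner on noisy texts makes no error from time $S(P)$ onwards with probability at least $3/4$, for every $P\in\mathcal P$, then $S$ is not $o(T^2\ln\ln T)$.*

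*Proof.* There is one instance, labelled Pos with probability $q\in\{0\}\cup\{2^{-k}:k\ge1\}$. The task is to decide whether $q>0$. The learner that answers yes once it has seen Pos has $T=1$ for $q=0$, and $T=2^{k+1}$ for $q=2^{-k}$.

Let $G_0$ and $S_0$ be the noisy law and the time for $q=0$. Let $G_k$ and $S_k$ be those for $q=2^{-k}$. Then $\mathrm{KL}(G_k\|G_0)\le c\,4^{-k}$, where $c=\gamma^2/(\xi(1-\xi))$.

Suppose $S_k=o(4^k\ln k)$. Put $n_k=\lfloor4^k/(32c)\rfloor$, and increase $S_k$ if necessary so that $S_k>n_k$. Let $A_k$ be the event that the learner answers no throughout $[S_0,n_k]$ and answers yes at time $S_k$.

By Pinsker's inequality, the laws of $n_k$ examples under $G_0$ and $G_k$ are within $1/8$ of each other. So under $G_k$ the event $A_k$ has probability at least $3/4-1/8-1/4=3/8$. Let $p_k$ be its probability under $G_0$. The data processing inequality gives
$$\tfrac38\ln(1/p_k)-\ln2\le c\,4^{-k}S_k=o(\ln k).$$
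Hence $p_k\ge k^{-1/2}$ for large $k$.

For large $j$ and all $i>j$ we have $S_0\le S_{j^2}\le n_{i^2}$. So the events $A_{j^2}$ are eventually pairwise disjoint. Their probabilities under $G_0$ are at least $1/j$, which is impossible. □

We close with two examples showing why the assumptions are made.

**The noise must be known:** Consider a label that is Pos with probability $2/t$, observed at noise rate $\xi$. It has the same law as a label that is never Pos, observed at rate $\xi+2\gamma/t$. So an uncertainty of order $1/t$ in the noise rate can make a $t$-solvable task impossible.

**Some form of checking is needed:** Let $D$ be uniform on $N$ instances, let $c$ be a random half of them, and ask for any member of $c$. One clean positive example suffices. Now take $m$ noisy positive examples, with $m$ fixed and $N\to\infty$. The instances seen are distinct with probability tending to 1. By symmetry, each then lies in $c$ with posterior probability $1-\mu_p/2+o(1)$, and every other instance does so with probability $1/2+o(1)$. Thus no number of examples independent of $N$ matches the clean learner, although the model is invertible.

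## 5 Discussion

Known invertible noise costs at most about the product of two numbers: the examples needed to produce an answer and the examples needed to check it. For identification the worst-case cost of every channel is determined up to universal constants. For general scores, and for estimation in general metrics, a logarithmic factor separates our upper and lower bounds at fixed tolerance. We do not know whether it can be removed. We have also not shown that the product $st$ is necessary when $s$ is much larger than $t$.

The filters depend on the score and are obtained from a minimax argument. They are unlikely to be efficient in general. An efficient filter for Gaussian elimination would learn noisy parities, for which no polynomial time algorithm is known [3].

Finally, the learner of [13] needs only an upper bound on the noise. Section 4 shows that this is not enough for arbitrary tasks. It would be interesting to characterize the tasks for which it is enough at polynomial cost.
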